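# A sharp smoothness threshold for rapid convergence to nonisolated least-violation solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a penalty sequential quadratic optimization (SQO) method for nonlinear problems that may be infeasible. Its targets are least-violation solutions, which minimize the objective among the minimizers of constraint violation. Suppose that, near a limit point of the iterates, the violation grows with integer order $a$ away from its minimizers, and the objective, restricted to those minimizers, grows with integer order $b$ away from the solution set. Under standard boundedness assumptions, we prove that the whole sequence converges Q-quadratically if the method uses derivatives of order $p\ge\max\{ab,2\}$ and these are locally Lipschitz. Neither set need be a point or a manifold, and we assume no linear independence, strict complementarity, or analyticity. In this generality the method solves polynomial subproblems globally. A second version uses only convex quadratic subproblems and linear algebra. It has the same rate at every isolated solution and at all other solutions outside a nowhere dense subset of the solution set. For $ab\ge2$ the order $ab$ is optimal: with one derivative fewer, every deterministic method converges at best linearly on some instance.

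**Key words.** nonlinear optimization, infeasibility detection, least constraint violation, nonisolated solutions, quadratic convergence, lower bounds

**AMS subject classifications.** 49M15, 65K05, 90C30, 90C55

## 1. Introduction

SQO methods can be designed to converge quickly whether or not the constraints can be satisfied. Consider

$$\min_x\ f(x)\quad\text{s.t.}\quad c^{\mathcal E}(x)=0,\quad c^{\mathcal I}(x)\le0, \tag{1.1}$$

with violation measure $v(x):=\|c^{\mathcal E}(x)\|_1+\|[c^{\mathcal I}(x)]^+\|_1$. Burke, Curtis, and Wang [8, Theorem 4.25] proved that their method, SQuID, converges quadratically to an infeasible stationary point of $v$. They assume Lipschitz second derivatives, linearly independent active gradients, strict complementarity, and second-order sufficiency. They also assume that the iterates converge, that the multiplier estimates are accurate, and that unit steps are accepted.

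These hypotheses make the limit an isolated minimizer of $v$, which one cannot expect when a conflict involves only some of the variables. When $v$ has many minimizers, it also matters which one is returned. For example, in

$$\min_x\ x_1\quad\text{s.t.}\quad (x_1^2+x_2^2-1)^2+1\le0, \tag{1.2}$$

every point of the unit circle passes the termination test of SQuID, but only $(-1,0)$ is best for the objective. No point of the circle is stationary for $\rho f+v$ with $\rho>0$, so the penalty function is not exact.

This paper determines how much smoothness is needed to reach such a best point rapidly. Given $x_*$, put $v_*:=v(x_*)$, $f_*:=f(x_*)$, and

$$S:=\{x:v(x)=v_*\},\qquad X:=\{x\in S:f(x)=f_*\}.$$

For positive integers $a,b$ and some $\gamma>0$, consider the growth conditions

$$\begin{aligned} v(x)&\ge v_*+\gamma\operatorname{dist}(x,S)^a&&\text{for }x\text{ near }x_*,\\ f(x)&\ge f_*+\gamma\operatorname{dist}(x,X)^b&&\text{for }x\in S\text{ near }x_*.\end{aligned} \tag{1.3}$$

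The infeasible and feasible cases of [8] have $(a,b)=(2,1)$ and $(1,2)$, respectively, while (1.2) has $(a,b)=(2,2)$.

Our main result, Theorem 4.12, assumes that (1.3), or a weaker inequality, holds at a limit point, and that derivatives of order $p\ge\max\{ab,2\}$ are available and locally Lipschitz. Under boundedness assumptions like those of [8], the whole sequence then converges Q-quadratically. The algorithm can use either of two local steps.

* A *two-phase step* works for every solution set $X$. It needs $p$ evaluations and the global solution of $2p$ polynomial subproblems.
* An *elimination step* needs one evaluation and linear algebra. It works at isolated solutions and, more generally, outside a nowhere dense subset of $X$. For fixed $p$, a randomized form has the arithmetic cost of a constant number of dense Newton steps (Theorem 5.2).

Conversely, for $ab\ge2$, Lipschitz derivatives of order $ab-1$ do not allow any deterministic method to converge superlinearly on all instances (Theorem 5.3).

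With $p=2$, the elimination step covers all problems treated by the local theorems of [8], and it needs none of their assumptions on linear independence, complementarity, multiplier estimates, or step sizes. Our results are asymptotic. We do not bound the number of iterations before the fast phase, and we report no experiments.

Section 2 reviews related work and section 3 states the algorithm. Section 4 contains the convergence analysis, section 5 treats cost and sharpness, and section 6 concludes.

## 2. Literature review

Superlinear convergence to infeasible stationary points was established by Byrd, Curtis, and Nocedal [9], and was obtained in [8] with at most two quadratic optimization (QO) subproblems per iteration. Related results exist for interior-point [12] and augmented Lagrangian [3] methods. These analyses impose nondegeneracy conditions on the feasibility problem.

Stabilized SQO methods need only second-order sufficiency and a good primal-dual starting point [17, 26]. Hang and Sarabi [21] recently extended this theory to piecewise linear-quadratic composite problems, which include the minimization of $v$. Anitescu [2] obtained superlinear convergence under quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ), using quadratically constrained subproblems. For (1.1) and for the minimization of $v$, these hypotheses give isolated solutions that satisfy our Assumption 4.4 with $ab=2$.

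Least-violation solutions were studied by Chiche and Gilbert [11] for convex QO, where the augmented Lagrangian method converges linearly. More general problems are treated by Dai and Zhang [13, 14] and by Andrews, Carpentier, and Taylor [1]. The closest fast rate known to us is that of Bai, Mordukhovich, Zeng, and Zhang [4], whose proximal Newton method for simple bilevel problems converges superlinearly under quadratic growth conditions. Here the lower-level function is a nonconvex, nonsmooth composition, and the growth orders are arbitrary.

Several of our tools are borrowed. The global iteration is the $\ell_1$ penalty SQO method [18], and the tentative acceptance of fast steps resembles the watchdog technique [10]. The two-phase step combines the feasibility-first design of [8] with regularized Taylor models, as in [15]. The elimination step is a form of deflation, which restores quadratic convergence at singular roots by differentiating equations and making rank decisions [19, 23, 24]. Its thresholds follow the identification principle of [16]. What we add is the interleaving of objective and constraint derivatives that attains the order $ab$, the analysis at nonisolated solutions with finite smoothness, a globalization that does not need an exact penalty, and the matching lower bound.

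## 3. Algorithm description

Fix an integer $p\ge2$. Let $f$ and $c=(c^{\mathcal E},c^{\mathcal I}):\mathbb R^n\to\mathbb R^m$ be $p$ times continuously differentiable. We write $T_xF$ for the Taylor polynomial of degree $p$ of $F$ at $x$, and set

$$\Lambda:=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I},\qquad h(z):=\max_{\lambda\in\Lambda}\lambda^Tz,\qquad \phi(x,\rho):=\rho f(x)+v(x).$$

Thus $v=h\circ c$. A point $x$ is stationary for $v$ exactly when, for some $\lambda\in\Lambda$, the residual

$$\mathcal R(x,\lambda):=\|\nabla c(x)\lambda\|_\infty+v(x)-\lambda^Tc(x)$$

vanishes. This residual is an upper bound for the residual $\mathcal R_{inf}$ of [8].

The algorithm moves its iterate $x$ by a local step $x\mapsto\mathcal M(x)$. It checks the outcome by moving an auxiliary point $y$ downhill for $\phi$, along the solution $d$ of the convex QO subproblem

$$\min_d\ \rho\nabla f(y)^Td+h\big(c(y)+\nabla c(y)^Td\big)+\tfrac12d^THd. \tag{3.1}$$

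Here $H$ is symmetric and positive definite, and may change from one solve to the next. For some $\lambda\in\Lambda$,

$$\rho\nabla f(y)+\nabla c(y)\lambda=-Hd,\qquad \lambda^T\big(c(y)+\nabla c(y)^Td\big)=h\big(c(y)+\nabla c(y)^Td\big). \tag{3.2}$$

Local steps are grouped into *runs*. A run started at $z$ receives a *label* $\nu$: the least positive integer such that no earlier run with label $\nu$ started within distance $4^{-\nu}$ of $z$. Its threshold is $\tau:=2^{-\nu}$. It begins *active*, with step bound $\Delta:=\tau$.

To *advance* the run, we compute $x^+=\mathcal M(x)$. If $x^+$ is defined and $\|x^+-x\|\le\Delta$, we set

$$\Delta\leftarrow\|x^+-x\|^2/(4\tau),\qquad x\leftarrow x^+. \tag{3.3}$$

Otherwise the run becomes inactive.

The first choice for $\mathcal M$ is the **two-phase step**. Let $a_\nu\in\{1,\dots,p\}$ be congruent to $\nu$ modulo $p$, and put $\theta:=(p+1)/a_\nu$. Compute

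$$\bar v:=\min_{\|d\|\le\tau}\ h\big(T_xc(x+d)\big)+\nu\|d\|^{p+1}, \tag{3.4}$$

and move from $x$ to $x+d$, where $d$ is a global solution of

$$\min_{\|d\|\le\tau}\ T_xf(x+d)+\nu^2\|d\|^\theta\quad\text{s.t.}\quad h\big(T_xc(x+d)\big)-\nu\|d\|^{p+1}\le\bar v. \tag{3.5}$$

The feasible set of (3.5) is compact and contains the minimizers of (3.4). We let $\mathcal M(x)$ be the result of $p$ such moves.

The second choice is the **elimination step**, Algorithm 1. It maintains a set $N$ of free coordinates and a polynomial map $\chi:\mathbb R^N\to\mathbb R^n$ that expresses all coordinates through the free ones. The polynomials $G$ and $g$ model the constraints and the objective along $\chi$. Empty index sets are allowed.

**Algorithm 1** (elimination step at $x$).

1. Set $\mathcal Z:=\{l:|c^l(x)|\le\tau\}$ and
$$\ell:=\sum_{l:\ c^l(x)>\tau}c^l-\sum_{l\in\mathcal E:\ c^l(x)<-\tau}c^l .$$
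Initialize $N:=\{1,\dots,n\}$, $\chi:=\mathrm{id}$, $G:=T_x(c^{\mathcal Z},\ell)$, $g:=T_xf$, and $i:=1$.
2. For stages $j=1,\dots,p$:
   * (a) If $j=1$, let $\Psi:=T_xc^{\mathcal Z}$. If $j\ge2$, let $\Psi$ list all partial derivatives of order $j-1$ of $G$ and, when $i\ge2$, all those of order $i-1$ of $g$.
   * (b) Apply Gaussian elimination with complete pivoting to the Jacobian $D\Psi(x_N)$ until no remaining entry exceeds $\tau$ in magnitude. Let $R$ and $B\subseteq N$ be the pivot rows and columns, and put $A:=D_B\Psi^R(x_N)$.
   * (c) For $w\in\mathbb R^{N\setminus B}$, define
   $$\eta_0(w):=x_B,\qquad \eta_{q+1}(w):=\eta_q(w)-A^{-1}\Psi^R(\eta_q(w),w),\qquad \sigma(w):=(\eta_p(w),w).$$
   Replace $(\chi,G,g)$ by $(\chi,G,g)\circ\sigma$, and $N$ by $N\setminus B$.
   * (d) If $i\ge2$ or $\|\nabla g(x_N)\|_\infty\le\tau$, increase $i$ by one.
3. Return $\mathcal M(x):=\chi(x_N)$.

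The discrete decisions in steps 1, 2(b), and 2(d) form a *pattern*. There are finitely many patterns. The pattern is chosen at the starting point of a run and reused throughout that run. If some matrix $A$ is singular at a later point, then $\mathcal M$ is undefined there. By construction $\chi(u)_N=u$, so the step does not change the final free coordinates.

**Algorithm 2** (penalty SQO with runs).

1. Choose $x$, start a run at $x$, and set $t:=1$.
2. Set $\rho_t:=2^{-t}$ and $\epsilon_t:=1/t$. While the run is active and $\Delta>\rho_t^2$, advance it.
3. Set $y:=x$ and repeat the following.
   * (a) If the run is active, advance it.
   * (b) Solve (3.1) with $\rho=\rho_t$. If $\|d\|\le\rho_t\epsilon_t$, set $(y_t,\lambda_t):=(y,\lambda)$ and go to step 4.
   * (c) Starting from $\alpha=\min\{1,\epsilon_t/\|d\|\}$, halve $\alpha$ until $\phi(y+\alpha d,\rho_t)\le\phi(y,\rho_t)-\frac12\alpha d^THd$. Set $y\leftarrow y+\alpha d$.
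4. If the run is inactive or $\|x-y_t\|>\epsilon_t$, set $x\leftarrow y_t$ and start a new run there. Increase $t$ by one and go to step 2.

We call steps 2–4 a *cycle*. An *iteration* is one pass through the loop of step 2 or step 3, so it contains at most one local step and one solve of (3.1). We denote by $x_k$ the value of $x$ at the start of iteration $k$. Termination tests are omitted for the analysis.

## 4. Convergence analysis

We treat well-posedness, global convergence, and local convergence in turn. The letter $C$ denotes constants that may change from line to line.

### 4.1. Well-posedness

The following is the counterpart of [8, Assumption 4.7].

**Assumption 4.1.** *The functions $f$, $c$ and their first derivatives are bounded and Lipschitz on an open convex set containing all points $y$ and $y+d$ of step 3. All matrices $H$ have eigenvalues in a fixed interval $[\underline\mu,\overline\mu]\subset(0,\infty)$.*

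Our first lemma reduces the question of rate to whether the number of runs is finite.

**Lemma 4.2.** *Suppose Assumption 4.1 holds. Then every cycle is finite, and the following hold.*

(a) *If there are finitely many runs, then $\{x_k\}$ converges Q-quadratically and $\{y_t\}$ has the same limit.*

(b) *If there are infinitely many runs and $x_*$ is a limit point of $\{x_k\}$, then $x_*$ is a limit point of $\{y_t\}$. Moreover, for every $\nu$, some run with label $\nu$ starts within $2\cdot4^{-\nu}$ of $x_*$.*

*Proof.* By (3.3) and induction, $\Delta\le\tau$, and an accepted step of length $s$ leaves $\Delta\le s/4$. Hence step 2 is finite, and at any time the remaining steps of a run have total length at most $\frac43\Delta$.

By (3.2), the directions $d$ are bounded, and

$$v(y)-h\big(c(y)+\nabla c(y)^Td\big)-\rho\nabla f(y)^Td=v(y)-\lambda^Tc(y)+d^THd\ge d^THd .$$

Convexity of $h$ and Taylor's theorem give

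$$\phi(y+\alpha d,\rho)\le\phi(y,\rho)-\alpha d^THd+C\alpha^2\|d\|^2\qquad(0\le\alpha\le1).$$

Within one cycle, $\alpha$ is therefore bounded away from zero, and each line search lowers $\phi(\cdot,\rho_t)$ by at least a fixed amount. Since $\phi(\cdot,\rho_t)$ is bounded below on the iterates, step 3 is finite.

In case (a), the last run stays active and advances in every iteration. Its step lengths satisfy $s_{k+1}\le s_k^2/(4\tau)\le s_k/4$. Thus $x_k$ has a limit $\bar x$ with $\frac23s_k\le\|x_k-\bar x\|\le\frac43s_k$, and

$$\|x_{k+1}-\bar x\|\le\tfrac{3}{4\tau}\|x_k-\bar x\|^2 .$$

The test in step 4 gives $y_t\to\bar x$.

In case (b), a subsequence converging to $x_*$ meets infinitely many runs. Each run stays within $\frac43\tau$ of its starting point, so these starting points are bounded. Starting points with the same label $\nu$ are more than $4^{-\nu}$ apart. Hence the labels of these runs tend to infinity, and their starting points converge to $x_*$. Every starting point but the first is some $y_t$.

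Finally, given $\nu$, take a run with a larger label that starts within $4^{-\nu}$ of $x_*$. By the labeling rule, a run with label $\nu$ started within $4^{-\nu}$ of that starting point. ∎

### 4.2. Global convergence

The limit points are of the same three kinds as in [8]. For convex problems they are also optimal among the minimizers of $v$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds, and let $x_*$ be a limit point of $\{x_k\}$.*

(a) *The point $x_*$ is stationary for $v$.*

(b) *If $v(x_*)=0$, then $x_*$ is a Karush–Kuhn–Tucker (KKT) point of (1.1), or a Fritz John point at which the MFCQ fails.*

(c) *If $f$ and $c^{\mathcal I}$ are convex and $c^{\mathcal E}$ is affine, then $x_*$ minimizes $f$ over $\operatorname{argmin}v$.*

*Proof.* By Lemma 4.2, we may pass to a subsequence with $y_t\to x_*$ and $\lambda_t$ convergent. From (3.2) and the test in step 3(b),

$$\|\rho_t\nabla f(y_t)+\nabla c(y_t)\lambda_t\|+v(y_t)-\lambda_t^Tc(y_t)\le C\rho_t\epsilon_t. \tag{4.1}$$

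Taking limits proves (a).

For (b), the second equation of (3.2) shows that eventually $\lambda_t^l=0$ for each $l\in\mathcal I$ with $c^l(x_*)<0$. Dividing (4.1) by $\|(\rho_t,\lambda_t)\|\ge\rho_t$ and passing to a further subsequence gives a Fritz John multiplier of norm one. Either its objective component is positive, or it certifies that the MFCQ fails.

For (c), the function $\rho_tf+\lambda_t^Tc$ is a convex minorant of $\phi(\cdot,\rho_t)$. By (4.1), for every $x$,

$$\phi(y_t,\rho_t)\le\phi(x,\rho_t)+C\rho_t\epsilon_t(1+\|x-y_t\|).$$

In the limit, $v(x_*)\le v(x)$. If $x$ minimizes $v$, then $v(x)\le v(y_t)$, so dividing by $\rho_t$ and taking limits gives $f(x_*)\le f(x)$. ∎

### 4.3. Local convergence

We use the notation $v_*,f_*,S,X$ of section 1 and the following assumption.

**Assumption 4.4.** *The derivatives of order $p$ of $f$ and $c$ are Lipschitz near $x_*$. There are positive integers $a,b$ with $ab\le p$, and $\kappa\ge1$, such that for all $x$ near $x_*$ we have $v(x)\ge v_*$ and*

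$$\kappa^{-1}\operatorname{dist}(x,X)^b\le f(x)-f_*+\kappa\,(v(x)-v_*)^{1/a}. \tag{4.2}$$

The growth conditions (1.3) imply (4.2). Indeed, let $x'$ be a point of $S$ nearest to $x$, so that $\delta:=\|x-x'\|\le((v(x)-v_*)/\gamma)^{1/a}$. For $x$ near $x_*$ we have $\delta^b\le\delta$ and

$$2^{-b}\operatorname{dist}(x,X)^b\le\delta^b+\operatorname{dist}(x',X)^b\le\delta+\big(f(x)-f_*+C\delta\big)/\gamma .$$

Second-order sufficiency for minimizing $v$ gives $v(x)\ge v_*+\gamma\|x-x_*\|^2$, hence (4.2) with $(a,b)=(2,1)$. Second-order sufficiency at a KKT point gives quadratic growth of $f+\kappa v$ for large $\kappa$, hence (4.2) with $(a,b)=(1,2)$. Neither implication needs a constraint qualification [7, Chapter 3], and in both cases $x_*$ is isolated in $X$. This covers Assumptions 4.19 and 4.20 of [8].

Call a label $\nu$ *good* if the following holds with $\tau=2^{-\nu}$. For every starting point $z_0$ with $\|z_0-x_*\|\le2\tau^2$, the sequence $z_{k+1}=\mathcal M(z_k)$ is defined and converges to some $\bar x\in X$, with

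$$\|z_0-\bar x\|\le\frac\tau2,\qquad \|z_{k+1}-\bar x\|\le\frac{\|z_k-\bar x\|^2}{32\tau}\quad(k\ge0). \tag{4.3}$$

We first produce good labels for each local step, and then show that they force the number of runs to be finite.

#### 4.3.1. The two-phase step

**Lemma 4.5.** *Suppose Assumption 4.4 holds. For the two-phase step, every sufficiently large $\nu$ with $a_\nu=a$ is good.*

*Proof.* Take $\nu\ge4\kappa+2$ so large that, within distance $2\tau$ of $x_*$, the inequalities of Assumption 4.4 hold and the models of $f$ and $v$ have error at most $\nu\|d\|^{p+1}$. Let $\|x-x_*\|\le\tau$ and $r:=\operatorname{dist}(x,X)$, and let $x+d_*$ be a nearest point of $X$.

The error bound gives $v_*\le\bar v\le v_*+2\nu r^{p+1}$, and the first inequality shows that $d_*$ is feasible for (3.5). Let $d$ solve (3.5), and put $s:=\|d\|$. Since $1\le\theta\le p+1$ and $r,s\le1$, feasibility and optimality of $d$ give, respectively,

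$$(v(x+d)-v_*)^{1/a}\le2\nu(r^\theta+s^\theta),\qquad f(x+d)-f_*\le\nu^2(r^\theta-s^\theta)+\nu(r^\theta+s^\theta).$$

Substituting into (4.2) yields

$$0\le\kappa^{-1}\operatorname{dist}(x+d,X)^b\le\tfrac12\nu^2(3r^\theta-s^\theta).$$

Consequently,

$$s\le3r,\qquad \operatorname{dist}(x+d,X)\le2\kappa\nu^2r^{(p+1)/(ab)}\le2\kappa\nu^2r^{1+1/p}. \tag{4.4}$$

Now start within $2\tau^2$ of $x_*$. For large $\nu$ we have $2\kappa\nu^2(2\tau^2)^{1/p}\le\frac12$. By induction, each move at least halves the distance to $X$, and all points stay within $14\tau^2\le\tau$ of $x_*$. They converge to some $\bar x\in X$, and each of them satisfies $\|x-\bar x\|\le6\operatorname{dist}(x,X)$.

Since $2\le(1+1/p)^p\le3$, applying (4.4) $p$ times gives

$$\|z_{k+1}-\bar x\|\le6(2\kappa\nu^2)^{3p}\|z_k-\bar x\|^2 .$$

This constant is polynomial in $\nu$, whereas $1/\tau=2^\nu$. Hence (4.3) holds for large $\nu$. ∎

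#### 4.3.2. The elimination step

For $p=ab$, estimate (4.4) gives order only $1+1/p$ per evaluation. We now show that elimination attains order two.

For a fixed pattern $\pi$, the polynomials in Algorithm 1 have degrees bounded in terms of $p$. Their coefficients are rational functions of $x$ and of the derivatives of $f$ and $c$ at $x$ up to order $p$. They are therefore continuous on the open set $\Omega_\pi$ where all matrices $A$ are nonsingular, and Lipschitz near $x_*$ if $x_*\in\Omega_\pi$.

**Definition 4.6.** *A pattern is* exact *at $\bar x$ if Algorithm 1 can produce it at $\bar x$ with $\tau=0$, when any nonzero entry may serve as a pivot. A point $\bar x\in X$ is* regular *if every pattern exact at $\bar x$ is exact at all nearby points of $X$.*

In particular, exactness means that $|R|=\operatorname{rank}D\Psi(\bar x_N)$ at every stage.

**Lemma 4.7.** (a) *Isolated points of $X$ are regular. The nonregular points lie in a closed, nowhere dense subset of $X$.*

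(b) *Suppose Assumption 4.4 holds. If $\tau$ is small and $\|z-x_*\|\le2\tau^2$, then the pattern chosen at $z$ is exact at $x_*$.*

*Proof.* The claim about isolated points is immediate. Within $\Omega_\pi$, exactness of $\pi$ says that certain continuous functions vanish and that others satisfy strict inequalities. So the set $X_\pi$ of points of $X$ where $\pi$ is exact is the intersection of an open and a closed subset of $X$. Its boundary in $X$ is therefore closed and nowhere dense. Every nonregular point lies on one of these finitely many boundaries, which proves (a).

For (b), use induction over the decisions. Suppose those made so far are admissible at $x_*$ with threshold zero. The quantities inspected in the next decision are then Lipschitz near $x_*$. Those that vanish at $x_*$ have magnitude at most $C\tau^2\le\tau$ at $z$. The others keep their signs and exceed $\tau$ in magnitude. Hence the next decision is also admissible at $x_*$. There are finitely many sequences of decisions, so one bound on $\tau$ serves for all. ∎

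We need one estimate for step 2(c). Suppose that $A^{-1}$ and the coefficients of $\Psi$ are bounded, and that $\Psi^R(x_N)$ and $w-x_{N\setminus B}$ are $O(r)$. With $e_q:=\eta_{q+1}-\eta_q$,

$$\Psi^R(\eta_{q+1},w)=\int_0^1\big[D_B\Psi^R(\eta_q+se_q,w)-A\big]e_q\,ds .$$

Induction gives $\eta_q-x_B=O(r)$ and $\Psi^R(\eta_q,w)=O(r^{q+1})$. In particular,

$$\sigma(w)-x_N=O(r),\qquad \Psi^R(\sigma(w))=O(r^{p+1}). \tag{4.5}$$

In the next two lemmas, Assumption 4.4 holds, $\pi$ is exact at $x_*$, and $\bar x\in X$ is a point near $x_*$ at which $\pi$ is also exact. A bar marks objects computed at $\bar x$ with pattern $\pi$. All constants are uniform in $\bar x$, because the coefficients and the matrices $A^{-1}$ are bounded near $x_*$.

**Lemma 4.8.** *At every stage, $\bar\Psi(\bar x_N)=0$. After stage $j$, with $\delta:=\|u-\bar x_N\|$,*

$$\bar\chi(\bar x_N)=\bar x,\qquad \bar G(u)=(0,v_*)+O(\delta^{j+1}),\qquad \bar g(u)=f_*+O(\delta^{i}). \tag{4.6}$$

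*After the last stage, $i\ge b+1$ and*

$$\operatorname{dist}(\bar\chi(u),X)=O\big(\delta^{1+1/(ab)}\big). \tag{4.7}$$

*Proof.* Near $x_*$ we have $|v-\ell|\le\|c^{\mathcal Z}\|_1$, and exactness gives $c^{\mathcal Z}(\bar x)=0$. Thus (4.6) holds initially, with $j=0$. Also, whenever $\bar\chi(\bar x_N)=\bar x$,

$$(\bar G,\bar g)=(c^{\mathcal Z},\ell,f)\circ\bar\chi+O(\delta^{p+1}). \tag{4.8}$$

Assume (4.6) after stage $j-1$. Then all components of $\bar\Psi$ vanish at $\bar x_N$, so $\bar\sigma$ maps the new base point to the old one. At these points, (4.5) gives $D\bar\Psi^RD\bar\sigma=0$. By exactness the rows $R$ span the row space of $D\bar\Psi$, so $D\bar\Psi\,D\bar\sigma=0$. The definition of $\Psi$ gives the following property.

> (P) The degree-$j$ Taylor form of $\bar G$ at $\bar x_N$ vanishes on $\ker D\bar\Psi(\bar x_N)$, except possibly for its $\ell$ component when $j=1$. If $i\ge2$, so does the degree-$i$ Taylor form of $\bar g$.

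Composition with $\bar\sigma$ therefore removes these leading forms.

When $j=1$, it follows that the new map $\bar\chi$ satisfies $v\circ\bar\chi=\ell\circ\bar\chi+O(\delta^2)$. Since $\bar x$ is a local minimizer of $v$, the linear term of $\ell\circ\bar\chi$ vanishes as well. When $i=1$, step 2(d) increases $i$ exactly when the linear term of the new $\bar g$ vanishes. This proves (4.6) after stage $j$.

By (4.6) and (4.8), $v(\bar\chi(u))-v_*=O(\delta^{j+1})$. If $j\ge a$, then (4.2) gives $f(\bar\chi(u))-f_*\ge-o(\delta)$, and so $\nabla\bar g(\bar x_N)=0$. Thus $i$ increases at each of the stages $a,\dots,p$, and finally

$$i\ge p-a+2\ge ab-a+2\ge b+1 .$$

Using (4.2) once more,

$$\operatorname{dist}(\bar\chi(u),X)^b=O\big(\delta^{b+1}+\delta^{(p+1)/a}\big)=O\big(\delta^{b+1/a}\big).\qquad∎$$

Each stage differentiates the models, which costs accuracy. The next lemma shows that these losses do not accumulate: the functions into which $\sigma$ is substituted are flat enough to compensate.

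**Lemma 4.9.** *Let $N$ be the final free set of $\pi$. If $x$ is near $\bar x$ and $x_N=\bar x_N$, then the step with pattern $\pi$ satisfies $\|\mathcal M(x)-\bar x\|\le C\|x-\bar x\|^2$.*

*Proof.* Put $r:=\|x-\bar x\|$. By (4.6) we may assume $r>0$. For a polynomial $P$ in the current free variables, write $P=\mathcal O(r^q)$ if $\|P(u)\|\le Cr^q$ whenever $\|u-\bar x_N\|\le r$. The degrees are bounded, so rescaling and equivalence of norms give two rules. The bound extends to any fixed multiple of this ball, and derivatives of order $s$ of $P$ are $\mathcal O(r^{q-s})$.

We claim that, after $j-1$ stages,

$$G-\bar G=\mathcal O(r^{p+1}),\qquad g-\bar g=\mathcal O(r^{p+1-j+i}),\qquad \chi-\bar\chi=\mathcal O(r^2). \tag{4.9}$$

For $j=i=1$, this is Taylor's theorem. Suppose (4.9) holds for some $j\le p$. Differentiation gives

$$\Psi-\bar\Psi=\mathcal O(r^{p+2-j}).$$

Since $\bar\Psi(\bar x_N)=0$, estimate (4.5) applies at both $x$ and $\bar x$. For $\|w-\bar x_{N\setminus B}\|\le r$, the points $\sigma(w)$ and $\bar\sigma(w)$ are thus within $O(r)$ of $\bar x_N$, and

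$$\bar\Psi^R(\sigma(w))-\bar\Psi^R(\bar\sigma(w))=O(r^{p+2-j}).$$

The two points differ only in the coordinates $B$, and $D_B\bar\Psi^R=\bar A+O(r)$ on the segment joining them. Hence

$$\sigma-\bar\sigma=\mathcal O(r^{p+2-j}).$$

By (4.6) after stage $j-1$, we have $D\bar G=\mathcal O(r^{j-1})$ and $D\bar g=\mathcal O(r^{i-1})$. Therefore

$$G\circ\sigma-\bar G\circ\bar\sigma=(G-\bar G)\circ\sigma+\big(\bar G\circ\sigma-\bar G\circ\bar\sigma\big)=\mathcal O(r^{p+1}).$$

The same splitting gives $\mathcal O(r^{p+1-j+i})$ for $g$. It gives $\mathcal O(r^2)$ for $\chi$, because $p+2-j\ge2$. Now $j$ increases by one and $i$ by at most one, so (4.9) persists.

After the last stage, $\mathcal M(x)=\chi(\bar x_N)=\bar\chi(\bar x_N)+O(r^2)=\bar x+O(r^2)$. ∎

It remains to find a solution with the same free coordinates as the starting point. We do so by an iteration of Lyusternik–Graves type.

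**Lemma 4.10.** *Suppose Assumption 4.4 holds and $x_*$ is regular. For the elimination step, every sufficiently large $\nu$ is good.*

*Proof.* Let $\|z_0-x_*\|\le2\tau^2$. By Lemma 4.7(b) and regularity, the chosen pattern is exact on a fixed neighborhood of $x_*$ in $X$. Let $N$ be its final free set and $u:=(z_0)_N$.

Set $\bar x^0:=x_*$. Given $\bar x^q\in X$, let $\bar\chi^q$ be the final map computed at $\bar x^q$, and let $\bar x^{q+1}$ be a point of $X$ nearest to $\bar\chi^q(u)$. Put $\delta_q:=\|u-\bar x^q_N\|$. Since $\bar\chi^q(u)_N=u$, Lemma 4.8 gives, for small $\tau$,

$$\delta_{q+1}\le C\delta_q^{1+1/(ab)}\le\delta_q/2,\qquad \|\bar x^{q+1}-\bar x^q\|\le C\delta_q .$$

By induction these points remain within $O(\tau^2)$ of $x_*$. They converge to some $\bar x\in X$ with $\bar x_N=u$.

Thus $\|z_0-\bar x\|=O(\tau^2)$. The step preserves the coordinates $N$, so Lemma 4.9 applies inductively to every $z_k$. Its constant is independent of $\nu$, and (4.3) follows for large $\nu$. ∎

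#### 4.3.3. Quadratic convergence of the full algorithm

We can now prove the main theorem.

**Lemma 4.11.** *Suppose Assumptions 4.1 and 4.4 hold. If $\nu$ is good and sufficiently large, then a run with label $\nu$ that starts within $2\cdot4^{-\nu}$ of $x_*$ is never replaced.*

*Proof.* Let $e_k:=\|z_k-\bar x\|$ and $s_k:=\|z_{k+1}-z_k\|$. By (4.3), $e_k/2\le s_k\le2e_k$. Hence $s_0\le\tau$ and $s_{k+1}\le s_k^2/(4\tau)$, so the run never becomes inactive. It remains to check the distance test in step 4.

All smaller labels were used earlier, so the run takes part only in cycles $t\ge\nu$. Fix such a cycle, and write $\rho=\rho_t$, $\epsilon=\epsilon_t$, and $\phi_*:=\rho f_*+v_*$. For large $\nu$, (4.2) and $0\le v-v_*\le1$ hold on the ball of radius $2\epsilon$ about $\bar x$. For $y$ in that ball and $w:=v(y)-v_*$,

$$\phi(y,\rho)-\phi_*\ge w-\kappa\rho w^{1/a}\ge-(\kappa\rho)^{1+1/a}. \tag{4.10}$$

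The last inequality follows by treating $w\ge\kappa\rho$ and $w<\kappa\rho$ separately.

From the end of step 2 onward, $\|x-\bar x\|\le\frac43\rho^2\le\epsilon/4$. The initial $y$ therefore satisfies $\phi(y,\rho)\le\phi_*+C\rho^2$. Each move of $y$ has length at most $\epsilon$ and lowers $\phi$ by at least $\frac12\underline\mu\rho\epsilon$ times its length.

Suppose the path of $y$ so far has length at most $\epsilon/2$. The next point then lies within $2\epsilon$ of $\bar x$, so (4.10) applies to it. The extended path thus has length at most

$$\frac{C\rho^2+(\kappa\rho)^{1+1/a}}{\frac12\underline\mu\rho\epsilon}\le Ct\,2^{-t/a}\le\frac\epsilon2 ,$$

provided $\nu$ is large. By induction the whole path has length at most $\epsilon/2$. Hence $\|x-y_t\|\le\epsilon$ in step 4. ∎

**Theorem 4.12.** *Suppose Assumption 4.1 holds, and Assumption 4.4 holds at a limit point $x_*$ of $\{x_k\}$. Suppose also that either*

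(i) *the two-phase step is used, or*

(ii) *the elimination step is used and $x_*$ is regular, as it is whenever it is isolated in $X$.*

*Then there are finitely many runs, $x_k\to x_*$, and for all large $k$,*

$$\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^2,\qquad \min_{\lambda\in\Lambda}\mathcal R(x_k,\lambda)\le C\|x_k-x_*\| .$$

*Proof.* By Lemma 4.5 or Lemma 4.10, there are arbitrarily large good labels. If there were infinitely many runs, Lemma 4.2(b) would provide a run to which Lemma 4.11 applies. That run would be the last, a contradiction. So Lemma 4.2(a) gives Q-quadratic convergence, and the limit must be $x_*$.

By Theorem 4.3(a), $\mathcal R(x_*,\lambda_*)=0$ for some $\lambda_*\in\Lambda$. The residual bound follows because $\mathcal R(\cdot,\lambda_*)$ is Lipschitz near $x_*$. ∎

Minimizing $\mathcal R(x_k,\cdot)$ over $\Lambda$ is a linear optimization problem. If $v_*>0$, the infeasibility test of [8] is therefore met to tolerance $\varepsilon$ after $\log_2\log(1/\varepsilon)+O(1)$ iterations, where the constant depends on the problem and the starting point.

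The algorithm needs only the upper bound $p$ on $ab$. For $C^\infty$ data even this can be avoided. Let $(p,a_\nu)$ depend on the label so that every admissible pair occurs infinitely often, and apply the same proof along the labels of one suitable pair. For analytic or semialgebraic data, the Łojasiewicz inequality [6] supplies (1.3), for some $a$ and $b$, at every local least-violation solution.

Regularity cannot be dropped from Lemma 4.10. Take $f=0$ and the single equation $x_1^2=e^{-1/x_2^2}$, with the right side extended by zero at $x_2=0$. Then (1.3) holds at the origin with $(a,b)=(2,1)$. The pattern exact there sends $x$ to $(0,x_2)$, which is not a solution unless $x_2=0$. Such limit points are covered only by part (i).

## 5. Cost and sharpness

### 5.1. The cost of elimination

Suppose $(f,c)$ is evaluated by a straight-line program of length $L$. Its operations are arithmetic operations and univariate functions whose first $p$ derivatives are available at unit cost. We store the polynomials of Algorithm 1 as programs, without expanding them.

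For large $p$, the expensive part is the number of derivatives listed in $\Psi$. To reduce it, draw independent standard Gaussian vectors $\omega_j\in\mathbb R^{m+1}$ and $\xi_j\in\mathbb R^n$, for $2\le j\le p$, once at the start. In stage $j\ge2$, let $\omega$ and $\xi$ be their subvectors indexed by the components of $G$ and by $N$, and use

$$\Psi:=\big(\nabla\partial_\xi^{\,j-2}(\omega^TG),\ \nabla\partial_\xi^{\,i-2}g\big). \tag{5.1}$$

Here $\partial_\xi$ is the directional derivative, and the second block is omitted when $i=1$.

The justification uses the classical fact that a gradient map of constant rank has locally affine fibers; see [22]. We include the argument.

**Lemma 5.1.** *Let $P$ be a vector of homogeneous polynomials of degree $j\ge2$. For almost every $(\omega,\xi)$, $P$ vanishes on the kernel of $W(\omega,\xi):=\nabla^2(\omega^TP)(\xi)$.*

*Proof.* The rank of $W$ is maximal on an open set of full measure. At a point of this set, any $d\in\ker W$ extends to a smooth field of kernel vectors. Differentiating $Wd=0$ with respect to $\omega^l$ and multiplying by $d^T$ gives

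$$d^T\nabla^2P^l(\xi)d=0. \tag{5.2}$$

Now fix $\omega$. By the constant rank theorem, $\nabla(\omega^TP)$ maps a neighborhood of $\xi$ onto a manifold, and the range of $W$ is the tangent space at the image point. So the range of $W$ is constant along the local fiber through $\xi$. By symmetry, so is its kernel. That kernel is the tangent space of the fiber, which therefore coincides locally with $\xi+\ker W(\omega,\xi)$.

Hence (5.2) holds at $\xi+sd$ for all small $s$. The coefficient of $s^{j-2}$ in this identity is $j(j-1)P^l(d)$. ∎

**Theorem 5.2.** *With (5.1), Lemma 4.7 remains valid, and Theorem 4.12(ii) holds with probability one, regularity being defined through the modified step. For a program of length $L$ as above, one step costs at most $C_p\,n(L+mn+n^2)$ operations, where $C_p$ depends only on $p$.*

*Proof.* The components of (5.1) are fixed linear combinations of those of the original $\Psi$. The only part of section 4.3.2 that needs a new proof is thus property (P).

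Fix $\bar x$ and the decisions before stage $j$. The leading forms of $\bar G$ and $\bar g$ then depend only on earlier draws. The two blocks of $D\bar\Psi(\bar x_N)$ are positive multiples of Hessians as in Lemma 5.1, so (P) holds almost surely.

Only countably many pairs $(v_*,f_*)$ can occur in Assumption 4.4, since each is the lexicographic minimum of $(v,f)$ on a ball with rational center and radius. For each pair, fix a countable dense subset of $X$. Almost surely, (P) holds for all exact patterns at all points of these subsets that satisfy Assumption 4.4.

If $x_*$ is regular and $\pi$ is exact there, the conclusions of Lemma 4.8 thus hold on a dense subset of a neighborhood of $x_*$ in $X$. The counter $i$ is determined by $\pi$. The identity $\bar\Psi(\bar x_N)=0$ and (4.6) are equations for coefficients that are continuous in $\bar x$, so they extend to the whole neighborhood. Then (4.7) follows from (4.2) as before, and the rest of the analysis is unchanged.

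For the cost, Taylor arithmetic gives a program of length $L_1\le C_p(L+m+n)$ for the initial $(\chi,G,g)$. Taking a directional derivative, or the gradient of a scalar output, multiplies the length of a program by a constant [5, 20]. Step 2(c) uses $p$ evaluations of $\Psi$ and $p$ products with $A^{-1}$, so $L_{j+1}\le C_p(L_j+n^2)$. Forming $D\Psi$ costs $C_pnL_j$, and elimination and inversion cost $O((m+n)n^2)$. Summing over the $p$ stages proves the bound. ∎

### 5.2. The order of smoothness cannot be lowered

Consider any deterministic method that queries points $z_1,z_2,\dots$ and learns the germ of $(f,c)$ at each, and hence all derivatives that exist there. Its computations between queries are unrestricted. We use a resisting oracle in the sense of [25].

**Theorem 5.3.** *Let $a,b$ be positive integers with $q:=ab\ge2$. For every such method there is an infeasible instance of (1.1) in two variables with the following properties. Its functions have locally Lipschitz derivatives of order $q-1$. It has a unique least-violation solution $x_*$, at which (1.3) holds. Finally,*

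$$\|z_k-x_*\|\ge8^{-k}\qquad\text{for all }k\ge1 .$$

*Proof.* The instance is

$$\min_x\ x_1\quad\text{s.t.}\quad x_1^a-\psi(x_2)=0,\quad -x_1\le0,\quad x_2+2\le0,\quad 2-x_2\le0, \tag{5.3}$$

where $\psi$ is constructed in response to the queries.

Choose an increasing $C^\infty$ function $\vartheta_+$ with $\vartheta_+(s)=s$ for $|s|\ge1$ and $\vartheta_+(s)=s-\frac12$ on $[\frac14,\frac34]$. Put $\vartheta_-(s):=-\vartheta_+(-s)$. Let $r_k:=8^{-k}$, $\zeta_0:=0$, and $\psi_0(s):=|s|^q$, and write $I_k:=[\zeta_k-r_k,\zeta_k+r_k]$.

Given $z_k$, choose the sign in $\zeta_k:=\zeta_{k-1}\pm r_{k-1}/2$ so that the second coordinate of $z_k$ is at least $4r_k$ from $\zeta_k$. With the same sign, define

$$\psi_k(s):=r_{k-1}^q\left|\vartheta_\pm\!\left(\frac{s-\zeta_{k-1}}{r_{k-1}}\right)\right|^q\quad\text{on }I_{k-1},$$

and $\psi_k:=\psi_{k-1}$ elsewhere. Answer the query using $\psi_k$.

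By induction, $\psi_k(s)=|s-\zeta_k|^q$ for $|s-\zeta_k|\le2r_k$, so the pieces join smoothly. By scaling, the derivatives $\psi_k^{(q-1)}$ have a common Lipschitz constant on each bounded interval, and $\|\psi_k-\psi_{k-1}\|_{C^{q-1}}=O(r_k)$. The limit $\psi$ therefore has the required smoothness.

The intervals $I_k$ are nested and shrink to a point $\zeta_*$ with $\psi(\zeta_*)=0$. All changes after query $k$ occur in $I_k$, which is at least $3r_k$ from the second coordinate of $z_k$. Thus all answers agree with $\psi$, and $\|z_k-x_*\|\ge3r_k$ for $x_*:=(0,\zeta_*)$.

On $I_{k-1}\setminus I_k$ we have $\psi(s)\ge r_k^q$ and $|s-\zeta_*|\le16r_k$. Outside $I_0$ we have $\psi(s)=|s|^q$ and $|s-\zeta_*|\le2|s|$. Hence

$$\psi(s)\ge(|s-\zeta_*|/16)^q\quad\text{for all }s. \tag{5.4}$$

It remains to verify (1.3). The last two constraints of (5.3) contribute $4$ to $v$ when $|x_2|\le2$, and more otherwise. So $\min v=4$ and

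$$S=\{(\psi(x_2)^{1/a},x_2):|x_2|\le2\}.$$

Let $x$ be near $x_*$ and $w:=\psi(x_2)^{1/a}$, so that $\operatorname{dist}(x,S)\le|x_1-w|$. If $x_1\ge0$, then $|x_1-w|^a\le|x_1^a-w^a|=v(x)-4$. If $-1\le x_1<0$, then

$$|x_1-w|^a\le2^{a-1}(|x_1|^a+w^a)\le2^a\big(|x_1|+|x_1^a-w^a|\big)=2^a(v(x)-4).$$

This is the first growth condition.

On $S$, (5.4) gives $f(x)=x_1\ge(|x_2-\zeta_*|/16)^b$, so $x_*$ is the unique solution. Near $x_*$ on $S$ we also have $x_1\ge x_1^b$. Together these give the second growth condition. ∎

A method that evaluates its iterates and makes a bounded number of queries per iteration therefore converges at best linearly on this instance.

## 6. Conclusion

Rapid convergence on infeasible problems does not require the minimizers of the violation to be isolated, and it can be directed to a best such minimizer. Under the growth conditions (1.3) with $ab\ge2$, Lipschitz derivatives of order $ab$ suffice for the quadratic rate of Theorem 4.12. Those of order $ab-1$ do not suffice for any deterministic method to be superlinear on all instances.

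Some limitations remain. Unlike SQuID, Algorithm 2 drives the penalty parameter to zero even on well-behaved feasible problems. The constant $C_p$ grows quickly with $p$, and the analysis assumes exact arithmetic. At nonregular solutions our proof relies on globally solved polynomial subproblems, and we do not know whether a local step based on convex subproblems can replace them there.
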